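# A fourth-root law for the covering formulation of staff scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of employees needed to cover a workload over $n$ days when every employee has prescribed numbers of working blocks and rests of bounded durations. An instance is called *regular* if each of these numbers is either bounded or proportional to $n$, the frequent durations satisfy a coprimality condition, and the rules on duty sequences and special days leave some slack. For regular instances we give a deterministic polynomial-time algorithm that exceeds the column generation bound by $O(n^{1/4}\sqrt{\log n})$ employees, for every workload. The guarantee extends to rules given by an automaton of bounded size with counters, under a flexibility condition.

The exponent $1/4$ is best possible. For every $\varepsilon>0$ there is a fixed set of durations for which regular instances can have additive integrality gap above $n^{1/4-\varepsilon}$, and for which it is NP-hard to come within $n^{1/4-\varepsilon}$ of the optimum. We also determine how the exponent depends on the size of the workforce. Without coprimality, the exponent for the single-duty problem with no side constraints is $1/2$.

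**Key words.** staff scheduling – column generation – integrality gap – approximation algorithms – discrepancy

## 1. Introduction

A standard way to plan a workforce is to introduce one variable for each legal long-term work pattern, and to cover the daily demands by as few patterns as possible. The *Linear Programming* (LP) relaxation of this model is solved by column generation. The success of the method depends on how far the integer optimum lies above the LP value.

Caprara, Monaci and Toth [6] applied this method to a problem from an emergency call center, in which the numbers of blocks and rests of each duration are prescribed. On their real life instances, the optimum was always the LP value rounded up. They also found that a weaker, compact relaxation nearly always gave the same value. We ask how close these three numbers are in the worst case, when the durations are bounded, the workload is arbitrary, and the horizon of $n$ days grows.

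Rounding a basic solution upwards loses $O(n)$ employees. When a bounded number of employees can cover every duty on every day, randomized rounding [16] loses $O(\sqrt{n\log n})$. The square root is the natural limit for rounding a general 0–1 matrix [18]. We show that for staff scheduling the right exponent is $1/4$. This holds for the *regular* instances of Section 2, which include the call center rules of [6] on all long horizons.

In Section 3 we give a polynomial-time algorithm that uses at most

$$
\mathrm{LP}+O\Big(\log^2 n+n^{-1/4}\sqrt{\min\{\mathrm{LP},n\}\log n}\Big) \tag{1}
$$

employees (Theorem 1). It chooses working days and duties together, and it applies to all bounded automata with counters that satisfy a flexibility condition. The algorithm fixes a sample of the LP columns and solves the LP again. Its analysis also shows that, for regular instances with one duty and no rarely used duration, the two relaxations of [6] agree up to a factor $1+O(n^{-1/2})$.

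In Section 4 we prove a matching lower bound. For $1/2<\beta\le1$, regular instances with $\mathrm{LP}\le n^\beta$ can have gap above $n^{\beta/2-1/4-\varepsilon}$, and it is NP-hard to tell this from gap zero (Theorem 2). The durations depend only on $\beta$ and $\varepsilon$. In Section 5 we show that the coprimality condition in the definition of regularity cannot be removed (Theorem 3). The results are asymptotic, and their constants depend on the rules.

Earlier guarantees for the covering model concern matrices with circular ones [2] or close to having consecutive ones [1]. Polynomial and NP-hard rostering problems are classified in [4, 17, 14]. The reductions from 3-Partition in [6, 14] use durations that grow with the input. Automata are an established way to express work rules [8]. For the analogous LP of bin packing, the additive gap is at most logarithmic [9] and was recently shown to be unbounded [15]. For the problem studied here, we know of no earlier upper bound below the square root and of no polynomial lower bound with fixed durations.

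Several of our tools are borrowed. Alternating between rounding and re-solving goes back to Karmarkar and Karp [12], and we use a Shapley–Folkman argument [19]. Charikar, Newman and Nikolov [7] proved hardness results by combining an NP-hard problem with a matrix of large discrepancy. Our matrix is a point–hyperplane incidence matrix built from Bourgain's $\Lambda(q)$ sets [3]; see [5] for such matrices in discrepancy theory.

## 2. The staff scheduling problem

We recall the problem of [6], without its optional initial conditions. The days are $1,\dots,n$, and duty $q$ needs at least $e_{qj}$ employees on day $j$. A *pattern* is a cyclic sequence of $n$ days in which working *blocks* and *rests* alternate, subject to the following rules.

- There are exactly $b_t$ blocks of type $t$, each lasting $k_t$ days, and exactly $a_r$ rests of type $r$, each lasting $d_r$ days.
- A block has one duty, its *color*. If the end of the horizon splits a block, the two parts may have different colors.
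- Certain *infeasible sequences*, each made of two colored blocks and the rest between them, may not occur within the horizon.
- At most $s$ days of a given set $S$ of *special days* are worked.

We assume throughout that the demands can be covered. Let $\mathcal P$ be the set of patterns, and let

$$
\mathrm{LP}:=\min\Big\{\sum_{P\in\mathcal P}y_P:\ \sum_{P\text{ covers }(q,j)}y_P\ge e_{qj}\ \text{ for all }q,j,\quad y\ge0\Big\}.
$$

The optimum over integer $y$ is denoted by $\mathrm{OPT}$. With one duty, $\mathrm{LP}$ is the bound $L_3$ of [6].

For a positive integer $\theta$, an instance is *$\theta$-regular* if the following conditions hold.

- **(R1)** All durations and the number of duties are at most $\theta$. Some duty, called *neutral*, appears in no infeasible sequence.
- **(R2)** Each $b_t$ and each $a_r$ is either at least $n/\theta$, in which case its type is called *frequent*, or at most $\theta$.
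- **(R3)** The numbers $k_t+d_r$, for frequent $t$ and $r$, have greatest common divisor 1.
- **(R4)** Either $S=\emptyset$, or $S$ consists of fixed days of the week, $s\le n$, and some pattern works on at most $s-n/\theta$ special days.

The call center of [6] has $\lfloor 19n/84\rfloor$ blocks of three days and one rest of five days. Up to $O(1)$, it has $11n/84$ rests of one day and $8n/84$ rests of two days, and it permits $8n/84$ working Sundays. Only the night duty appears in an infeasible sequence. Thus (R1)–(R3) hold.

For (R4), fill 84 days with three 14-day sequences having rests $1,2,2$ and two 21-day sequences having rests $1,1,1,1,2$. Let each sequence end with a rest on a Sunday. Repeating this arrangement gives a pattern with at most $7n/84+O(1)$ working Sundays. These rules are therefore regular, with a fixed $\theta$, for all large $n$.

### 2.1. A more general model

The upper bound is proved in a more general setting. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm. An instance of *order $K$* has at most $K$ duties, demands $e_{qj}$, and the following data.

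- A directed multigraph with at most $K$ *states* and $K$ arcs. Each arc takes one day and covers a set of duties. Arcs are *ordinary* or *exceptional*, and every duty is covered by some ordinary arc. The ends of ordinary arcs are called *ordinary states*.
- A number $d\le K$ of *counters*, and a target $g^*\in\mathbb Z^d$. Using arc $\alpha$ on day $j$ adds $g_j(\alpha)\in\mathbb Z^d$ to the counters, where $\|g_j(\alpha)\|\le K$. The sum along a walk $P$ is its *total* $g(P)$.
- A list of permitted signatures, each with at most $K$ exceptional arcs. The *signature* of a walk consists of its first state, its last state, and its sequence of exceptional arcs.

A walk on days $1,\dots,n$ is *admissible* if its signature is permitted. It is a *pattern* if also $g(P)=g^*$. In particular, $\|g^*\|\le Kn$.

The instance is *flexible* if the following holds for every interval $W$ of $\ell\ge K$ days. For all ordinary states $u,v$ and every $z\in\mathbb Z^d$ with

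$$
\|z-(\ell/n)g^*\|\le \ell/K,
$$

some walk of ordinary arcs on $W$ leads from $u$ to $v$ and has total $z$. Such a vector $z$ always exists. Hence any two ordinary states are joined by ordinary walks of every length from $K$ to $n$.

**Proposition 1.** *For every $\theta$ there is a $K$ such that every $\theta$-regular instance can be written, in polynomial time, as an equivalent flexible instance of order $K$.*

The proof is in Appendix A.

## 3. The upper bound: rounding and re-solving

In this section the instance is flexible of order $K$, and all constants depend only on $K$. Patterns are paths in an acyclic network whose nodes record a day, a signature and a partial total. This network has polynomial size. We can therefore find, in polynomial time, an optimal LP solution with at most $Kn$ positive variables. Rounding it upwards proves (1) for bounded $n$, so we assume that $n$ is large.

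The plan is to describe all dual solutions by a small family of 0–1 tests on patterns. A sample that behaves well on these tests then leaves a residual demand of small LP value.

### 3.1. Meeting the counters on average

A *price vector* $\pi$ gives each pair $(q,j)$ a price in $[0,1]$, so that $\pi(P)\le1$ for every pattern $P$. Here the *profit* $\pi(P)$ is the sum of the prices of the pairs covered by $P$. The price of a set of days is the sum of all prices on those days. Let $\Pi$ be the price of the whole horizon.

Let $H$ be the largest mean profit of a probability distribution on admissible walks whose mean total is $g^*$.

**Proposition 2.** *For every price vector, $H\le1+O(n^{-1/2})$ and $\Pi=O(1)$. Moreover, there is a vector $\lambda$ with $\|\lambda\|_1=O(1/n)$ such that*

$$
\pi(P)\le H+\lambda\cdot(g(P)-g^*)\quad\text{for every admissible }P. \tag{2}
$$

*Proof.* We first construct a supply of admissible walks. Take a pattern and single out its longest run of ordinary arcs. Shorten every other maximal ordinary run to at most $K$ arcs, keeping its ends. The parts before and after the long run now have $O(1)$ arcs. Place them at the two ends of the horizon, leaving an interval $W_0$ of $n-O(1)$ days.

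Every ordinary walk on $W_0$ with the correct ends completes these parts to an admissible walk. Call the resulting walks *framed*. By flexibility, every integer vector within $n/(2K)$ of $g^*$ is the total of a framed walk.

LP duality gives a vector $\lambda$ satisfying (2). Apply (2) to a framed walk with total $g^*-\lfloor n/(2K)\rfloor\operatorname{sign}\lambda$. Profits are nonnegative, so

$$
\|\lambda\|_1\le 3KH/n. \tag{3}
$$

Consequently every admissible walk has profit $O(H)$.

Fix a duty, an ordinary arc covering it, and a residue class modulo $K+1$. Some framed walk uses that arc on all days of the class, apart from $O(1)$ days at the ends. Summing over duties and classes gives

$$
\Pi=O(H+1). \tag{4}
$$

It suffices to construct a pattern of profit at least $H-O(\Pi/\sqrt n)$. Indeed, (4) then gives $H\le1+O((H+1)/\sqrt n)$, and all the assertions follow from (3) and (4).

*Reserving a window.* Put $h:=\lceil\sqrt n\rceil$ and $\ell:=c_1h$, where the integer constant $c_1$ is chosen below. Take a distribution attaining $H$ that is supported on at most $d+1$ walks. They use exceptional arcs on $O(1)$ days. By averaging, there is an interval $W\subseteq W_0$ of $\ell$ days that avoids these days, avoids days $1$ and $n$, and has price $O(\Pi/h)$.

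Write $g'(P)$ for the total outside $W$, and put $z^*:=(1-\ell/n)g^*$. For every walk, $g'(P)-z^*$ differs from $g(P)-g^*$ by at most $2K\ell$. Thus the mean of $g'$ is within $2K\ell$ of $z^*$. By comparison of support functions, the convex hull of the vectors $g'(P)$ of framed walks contains the ball of radius $n/(4K)$ around $z^*$.

We can therefore mix in framed walks, with total probability $O(\ell/n)$, so that the mean of $g'$ becomes exactly $z^*$. The mean profit remains at least $H-O(\Pi/h)$. Passing to a basic solution, we may again assume that the support has at most $d+1$ walks. None of them uses an exceptional arc in $W$.

*Cutting the horizon.* For a residue $\rho$ modulo $h$, consider the intervals of $K$ days that start on a day congruent to $\rho$. Call such an interval a *joint* if it lies in $\{2,\dots,n-1\}$ and neither meets nor adjoins $W$. A given day lies in a joint for at most $K$ values of $\rho$. We can thus choose $\rho$ so that the joints have total price $O(\Pi/h)$ and contain no exceptional arc of a supporting walk.

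The joints occupy at most $Kh$ days. The other days outside $W$ form segments of at most $2h$ days. Combine into one *part* the first segment, the last segment, and all segments containing an exceptional arc of a supporting walk. Every other segment is a part by itself. Each part has $O(h)$ days, with a constant independent of $c_1$.

*Assembling a pattern.* Allow each part its own distribution on the supporting walks. Maximize the sum of the mean profits on the parts, keeping the sum of their mean totals fixed. There are $d$ equations besides one for each part. In a basic optimal solution, all but at most $d$ parts therefore use a single walk.

In each remaining part, choose the walk that is most profitable there. Fill the joints with ordinary walks, which is possible because their boundary states are ordinary. The total outside $W$ is now within $c_2h$ of $z^*$, for an integer $c_2$ independent of $c_1$.

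Set $c_1:=Kc_2$. By flexibility, $W$ can be filled so that the overall total is $g^*$. The resulting walk has the signature of the walk chosen for the combined part, so it is a pattern. Its profit is at least $H-O(\Pi/h)$. ∎

### 3.2. The structure of reduced costs

Consider signatures with at most $K$ exceptional arcs. A walk makes the *move* $(\sigma,\alpha)$ on day $j$ if its first $j-1$ arcs have signature $\sigma$ and its $j$th arc is $\alpha$. There are $O(1)$ moves.

Let $\mathcal F$ be the family of the following *tests*, viewed as 0–1 functions of a pattern:

- the pattern has a given signature;
- the pattern makes a given move on some day of a given interval.

This family does not depend on the prices, and $|\mathcal F|=O(n^2)$.

**Proposition 3.** *For every price vector there are weights $w_\phi\ge0$, with $\sum_{\phi\in\mathcal F}w_\phi=O(1)$, such that every pattern satisfies*

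$$
\pi(P)=H-\sum_{\phi\in\mathcal F}w_\phi\,\phi(P).
$$

*Proof.* Let $c_j(\alpha)$ be the profit of arc $\alpha$ on day $j$, minus $\lambda\cdot(g_j(\alpha)-g^*/n)$. Then $c(P)\le H$ for admissible walks, and $c(P)=\pi(P)$ for patterns. Put $\mu_j:=\max_\alpha|c_j(\alpha)|$. Proposition 2 gives $\sum_j\mu_j=O(1)$.

Let $\Phi_j(\sigma)$ be the largest $c$-value of a walk on days $1,\dots,j$ with signature $\sigma$, or $-\infty$ if there is none. For a move $(\sigma,\alpha)$ leading to the signature $\sigma'$, with $\Phi_{j-1}(\sigma)$ finite, put

$$
w_j(\sigma,\alpha):=\Phi_j(\sigma')-\Phi_{j-1}(\sigma)-c_j(\alpha)\ge0.
$$

If a pattern has arcs $\alpha_j$ and successive signatures $\sigma_j$, then

$$
\pi(P)=H-\big(H-\Phi_n(\sigma_n)\big)-\sum_{j=1}^n w_j(\sigma_{j-1},\alpha_j). \tag{5}
$$

Each subtracted term is nonnegative and $O(1)$. The signature tests account for the term $H-\Phi_n(\sigma_n)$.

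Put $R:=(K+1)(2K+2)$. For $j>R$ let $\nu_j:=\mu_{j-R}+\dots+\mu_j$, so that $\sum_j\nu_j=O(1)$. Suppose that $\sigma$ and $\sigma'$ are equal, or that they differ only in their last states and both of these are ordinary. We claim that

$$
\Phi_{i'}(\sigma')\ge\Phi_i(\sigma)-2\nu_j\qquad(j>R;\ i,i'\in\{j-1,j\}). \tag{6}
$$

Take a walk attaining $\Phi_i(\sigma)$. Its last $R$ arcs contain a run of $2K+1$ ordinary arcs. If $\sigma'\ne\sigma$, append $K$ ordinary arcs leading to the last state of $\sigma'$. Then replace the run by an ordinary walk with the same ends, so that the whole walk has $i'$ arcs. The required length is between $K$ and $2K+2$. Only days in $\{j-R,\dots,j\}$ are affected, which proves (6).

For a move with an ordinary arc, (6) gives $w_j\le2\nu_j+\mu_j$ when $j>R$. Hence $\sum_jw_j=O(1)$, and tests on single days account for this move. They also account for all moves on the first $R$ days.

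Now fix a move with an exceptional arc. By (6), $w_j$ is defined for all $j>R$ or for none. In the first case, (6) also gives $\sum_{j>R}|w_{j+1}-w_j|=O(1)$. Decomposition into level sets writes this nonnegative sequence as a nonnegative combination of indicators of intervals. The total weight is its first value plus its upward variation, which is $O(1)$. A pattern makes this move at most once, since the move lengthens the signature. The corresponding interval tests therefore account exactly for its contribution to (5). ∎

### 3.3. The algorithm

**Proposition 4.** *Suppose that the LP value is $L\in[1,Kn]$, and let $0<\delta\le1/2$ be rational. In polynomial time one can choose $M:=\lfloor(1-\delta)L\rfloor$ patterns so that the LP value $L'$ of the residual demand satisfies*

$$
M+L'\le L+O\Big(\frac{\delta L}{\sqrt n}+\frac{\log n}{\delta}\Big).
$$

*Proof.* Let $y$ be a basic optimal solution, and put $p_\phi:=\sum_Py_P\phi(P)/L$. We choose patterns one at a time from the support of $y$. After $i$ choices, let $Z_\phi$ be the number of chosen patterns with $\phi(P)=1$, and consider

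$$
\sum_{\phi\in\mathcal F}(1+\delta)^{Z_\phi}(1+\delta p_\phi)^{-i}.
$$

A random choice with probabilities $y_P/L$ preserves this sum in expectation. We always choose a pattern that does not increase it. After $M$ choices, $(1+\delta)^{Z_\phi}\le|\mathcal F|\exp(\delta Mp_\phi)$. Since $\ln(1+\delta)\ge\delta(1-\delta)$,

$$
Z_\phi\le Lp_\phi+2\delta^{-1}\ln|\mathcal F|\qquad(\phi\in\mathcal F). \tag{7}
$$

Let $P_1,\dots,P_M$ be the chosen patterns. Take an optimal dual solution $\pi$ of the residual LP that vanishes wherever the residual demand is zero. Every other pair is covered by some pattern, so $\pi$ is a price vector. By Proposition 3,

$$
\begin{aligned}
L'=\pi\cdot e-\sum_{i=1}^M\pi(P_i)&\le\sum_Py_P\pi(P)-\sum_{i=1}^M\pi(P_i)\\
&=H(L-M)+\sum_\phi w_\phi(Z_\phi-Lp_\phi).
\end{aligned}
$$

Now use (7), the bound $H\le1+O(n^{-1/2})$, and $L-M\le\delta L+1$. ∎

**Theorem 1.** *Fix $K$. There is a deterministic polynomial-time algorithm that, for every flexible instance of order $K$, finds a solution whose number of employees is bounded by (1). In particular,*

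$$
\mathrm{OPT}\le\mathrm{LP}+O\big(n^{1/4}\sqrt{\log n}\big).
$$

*For fixed $\theta$, the same holds for all $\theta$-regular instances.*

*Proof.* Fix the integer parts of a basic optimal solution. This causes no loss and leaves an LP value of at most $\min\{\mathrm{LP},Kn\}$.

While the current LP value $L$ exceeds a sufficiently large constant times $\log n$, apply Proposition 4. Choose $\delta\le1/2$ within a factor two of $\min\{1/2,\,n^{1/4}\sqrt{(\log n)/L}\}$. The loss in this round is

$$
O\big(\log n+n^{-1/4}\sqrt{L\log n}\big).
$$

The new LP value is at most $L/2+1$ plus this loss, hence at most $3L/4$. There are $O(\log n)$ rounds, and the square roots form a geometric sum. The total loss is within (1).

It remains to cover a demand of LP value $L=O(\log n)$, whose sum is at most $KnL$. Keep an optimal solution for this demand. By averaging, some pattern in its support always covers at least a fraction $1/L$ of the demand still outstanding. A greedy choice thus finishes with $O(\log^2n)$ patterns. The last assertion follows from Proposition 1. ∎

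### 3.4. Comparison with the compact relaxation

Let $L_1$ be the LP value of the descriptive model (2)–(12) of [6]. It satisfies $\max_je_{1j}\le L_1\le L_3$ [6, Proposition 2].

**Corollary 1.** *For fixed $\theta$, every $\theta$-regular instance with one duty and only frequent types satisfies $L_3\le(1+O(n^{-1/2}))L_1$.*

*Proof.* For bounded $n$, use $L_3\le\sum_je_{1j}\le nL_1$. Otherwise, let $\pi$ be an optimal dual solution for $L_3$ that vanishes on days of zero demand. Since $\Pi=O(1)$, some interval $J$ of $K$ days has price $O(1/n)$.

By [6, Proposition 8], $L_1$ is attained by a nonnegative combination of cyclic sequences of blocks and rests. Each sequence lasts a multiple of $n$ days, and their weighted length is $nL_1$. They cover the demand when days are read modulo $n$. They meet the prescribed counts and the limit on special days on average.

Cut these sequences at every occurrence of the first day of $J$. This gives pieces of $n$ days, of total weight $L_1$. Rewrite each piece on $J$ so that it closes up. The encoding of Appendix A has no exceptional arcs here, so we obtain admissible walks.

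Their mean profit is at least $L_3/L_1-O(1/n)$. After padding the special-day counter, their mean total is within $O(1)$ of $g^*$. Averaging (2) gives $L_3/L_1\le H+O(1/n)$, and Proposition 2 completes the proof. ∎

## 4. The lower bound: gaps and hardness

Call an instance *plain* if it has one duty, all blocks last one day, there are no infeasible sequences, and $S=\emptyset$. A pattern is then a set of working days with a prescribed multiset of cyclic *gaps*, the distances between consecutive working days.

In the extreme case of our construction, there are roughly $\sqrt n$ groups of $\sqrt n$ employees. Each group faces a system of roughly $\sqrt n$ constraints, with discrepancy near $n^{1/4}$. The counters tie each employee to one column of one system.

We need a system whose discrepancy is large in the $\ell_1$ norm. It is provided by the next statement, proved in Appendix B.

**Proposition 5.** *For every $\eta\in(0,1/2)$ there are an integer $B$ and a set $I\subseteq\{0,\dots,B-1\}$, with $|I|\ge B^{1-\eta}$ and $3$ dividing $|I|$, that have the following property. Let $p>1$ be a power of $B$, and let $A$ be the set of integers in $[0,p)$ whose $\log_Bp$ digits in base $B$ all lie in $I$. For $1\le k_0\le k$, put $\Omega:=\{0,\dots,p-1\}^k$ and $\Lambda:=A^{k_0}\times\{0\}^{k-k_0}$. Then every $z\in\mathbb R^\Lambda$ satisfies*

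$$
\sum_{x\in\Omega}\sum_{c\in\mathbb Z}\Big|\sum_{a\in\Lambda:\,\langle a,x\rangle=c}z_a\Big|\ \ge\ p^{k-k_0/2}\,\|z\|_1 . \tag{8}
$$

Fix $\eta$, $k$ and $k_0$, and put $m:=p^k$. In Sections 4 and 5, **the exponent in $p^{O(1)}$ is an absolute constant**. Factors depending on $k$ are absorbed by taking $p$ large.

### 4.1. A selection problem

We reduce from 3-edge-coloring of cubic graphs, which is NP-complete [10]. Given such a graph, let the *elements* be its edges and its vertex–color pairs. For each edge $uv$ and color $\chi$, form the triple $\{uv,(u,\chi),(v,\chi)\}$.

There are equally many elements and triples. Number the elements $1,\dots,r$ and the triples $T_1,\dots,T_r$. Every element lies in three triples, and exact covers correspond to edge colorings. If a coloring exists, rotating its colors partitions the triples into three exact covers.

Take $p\ge r$. Let the set $\mathcal G$ of *groups* be $\Omega$ in this section and $\{0\}^k$ in Section 5. A *label* is a triple $\tau=(\gamma,a,t)\in\mathcal G\times\Lambda\times\{1,\dots,r\}$.

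We now define *objects* $o$ with integer vectors $v(o)$, and a set $X_\tau$ of objects for each label. For a set $X$ of objects, write $v(X):=\sum_{o\in X}v(o)$. Objects are of two kinds.

*Items.* An item is a tuple $(\gamma,i,x,c)\in\mathcal G\times\{1,\dots,r\}\times\Omega\times\{0,\dots,kp^2\}$. The *main coordinates* of its vector are all monomials of degree at most two in $(\gamma,x,c)$, including the constant 1, and the powers $i,\dots,i^6$. The items of $X_\tau$ are

$$
(\gamma,i,x,\langle a,x\rangle)\qquad(i\in T_t,\ x\in\Omega).
$$

Let $u_\tau$ be the sum of their main coordinates. Each entry of $u_\tau$ is either a polynomial of degree at most two in $(\gamma,a)$ or a function of $t$ alone. Thus $u_\tau$ is a sum of $\kappa:=\binom{2k}{2}+1$ integer vectors of norm at most $mp^{O(1)}$. One summand depends only on $t$. For each pair of coordinates of $(\gamma,a)$, one summand depends only on that pair.

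*Keys.* Each summand has a *family* of keys, with one key for each possible value of its arguments. The main coordinates of a key are the negative of the corresponding value of the summand. The set $X_\tau$ contains the $\kappa$ keys that agree with $\tau$.

We add *check coordinates*, which vanish except as follows.

- For each family, one coordinate equals $m$ on its keys. Its target is $m$.
- For each two families sharing a coordinate of $(\gamma,a)$, one coordinate equals $m$ times the value of the shared coordinate on the keys of the first family, and $-m$ times that value on the keys of the second. Its target is 0.

Give the main coordinates target 0, and call the target vector $v^*$. Then $v(X_\tau)=v^*$ for every label. The dimension $d$ depends only on $k$. There are $|\mathcal G|mp^{O(1)}$ items, of norm at most $p^{O(1)}$, and $p^{O(1)}$ keys, of norm at most $mp^{O(1)}$.

Define the integers

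$$
L:=\tfrac13|\mathcal G||\Lambda|r,\qquad f_o:=\tfrac13|\{\tau:o\in X_\tau\}|.
$$

For an item $o=(\gamma,i,x,c)$, the number $f_o$ equals $|\{a\in\Lambda:\langle a,x\rangle=c\}|$.

**Proposition 6.** *If the graph is 3-edge-colorable, there are $L$ labels whose sets contain each object $o$ exactly $f_o$ times. Otherwise, every finite list $(X_e)$ of sets of objects satisfies*

$$
\sum_e\|v(X_e)-v^*\|+\sum_{\text{items }o}\big|\,|\{e:o\in X_e\}|-f_o\big|\ \ge\ |\mathcal G|\,m\,p^{(1/2-\eta)k_0-O(1)} . \tag{9}
$$

*Proof.* Suppose that there is a coloring. Assign each of its three exact covers to one third of the pairs $(\gamma,a)$. Take the labels $(\gamma,a,t)$ for which $T_t$ belongs to the assigned cover. For each pair, these labels cover each element once and number $r/3$. Each $t$ occurs for one third of the pairs. All items and keys therefore have the required frequencies.

Now suppose that there is no coloring. Put $\epsilon_e:=\|v(X_e)-v^*\|$, and let $Y_e$ be the set of items in $X_e$. We show that changing at most $p^{O(1)}\epsilon_e$ items turns $Y_e$ into the item set of a label or into the empty set.

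Suppose first that $\epsilon_e\ge m$. The constant monomial counts items, and all keys together contribute at most $mp^{O(1)}$ in absolute value to that coordinate. Hence $|Y_e|\le\epsilon_e+mp^{O(1)}\le p^{O(1)}\epsilon_e$, and we delete all of $Y_e$.

Suppose next that $\epsilon_e<m$. Then all check coordinates meet their targets. Since $\mathcal G\times\Lambda$ is a product set, the keys of $X_e$ are those of a label $\tau=(\gamma,a,t)$. The main coordinates of $v(Y_e)$ are within $\epsilon_e$ of $u_\tau$. On items, consider the function

$$
\Delta(\gamma',i,x,c):=\|\gamma'-\gamma\|_2^2+(c-\langle a,x\rangle)^2+\prod_{i'\in T_t}(i-i')^2 .
$$

It vanishes on the items of $X_\tau$ and is at least 1 on all other items. It is also a linear function of the main coordinates, with coefficients of size at most $p^{O(1)}$. Therefore

$$
|Y_e\setminus X_\tau|\le\sum_{o\in Y_e}\Delta(o)\le p^{O(1)}\epsilon_e .
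$$

The two item sets differ in cardinality by at most $\epsilon_e$. Their symmetric difference thus has size at most $p^{O(1)}\epsilon_e$.

After these changes, let $y_{\gamma at}$ be the number of sets with label $(\gamma,a,t)$. Put

$$
z^{\gamma i}_a:=\sum_{t:\,i\in T_t}y_{\gamma at}-1 .
$$

There is no exact cover, so for each $(\gamma,a)$ one of these integers is nonzero. The new frequency of the item $o=(\gamma,i,x,c)$, minus $f_o$, equals $\sum_{a:\langle a,x\rangle=c}z^{\gamma i}_a$. Apply (8) to each $z^{\gamma i}$. The total frequency error is at least

$$
mp^{-k_0/2}|\mathcal G||\Lambda|\ \ge\ |\mathcal G|\,m\,p^{(1/2-\eta)k_0}.
$$

Our changes altered this error by at most $p^{O(1)}\sum_e\epsilon_e$, which proves (9). ∎

### 4.2. Encoding selections as patterns

Put $\Gamma:=12d+3$. The permitted gaps are

$$
\Gamma,\qquad \Gamma\pm1,\qquad \Gamma\pm4h\quad(h=1,\dots,d).
$$

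The horizon has $n=b\Gamma$ days and contains $b$ cyclically ordered *stages*. Stage $j$ consists of one or two days, specified by their offsets from $j\Gamma$. A *gadget* is a sequence of consecutive stages. Its first and last stages have the single offset 0 and are shared with the neighboring gadgets.

Each object $o$ has a gadget with an *upper* and a *lower lane*. In its first inner stage, the two lanes have offsets $(1,-1)$. Then, for each coordinate $h$, we append $|v_h(o)|$ copies of two stages with offsets

$$
\begin{cases}(1+4h,-1),\ (1,-1)&\text{if }v_h(o)>0,\\ (1,-1+4h),\ (1,-1)&\text{if }v_h(o)<0.\end{cases}
$$

The last stage follows. A *step* is a passage between consecutive stages, so this gadget has $2\|v(o)\|_1+2$ steps.

If the object gadgets have $b_0$ steps in all, we add $b_0$ *padding* gadgets. Each has a single lane with offsets $0,0,1,0,4,0,8,0,\dots,4d,0$, and uses every permitted gap once. Thus $b=(2d+4)b_0$, and

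$$
|\mathcal G|m\le n\le|\mathcal G|mp^{O(1)}. \tag{10}
$$

The *route* of a set $X$ of objects takes the upper lane for objects in $X$ and the lower lane for the others. It has $v_h(X)$ more gaps $\Gamma+4h$ than the route of the empty set, and likewise for $\Gamma-4h$. The numbers of gaps $\Gamma\pm1$ and the total number of gaps do not depend on $X$. Hence all routes of labels have the same multiset of gaps, which we prescribe for the patterns.

The padding makes every type frequent, and $\gcd(\Gamma,\Gamma+1)=1$. The instance is therefore plain and $\theta$-regular, with $\theta$ depending only on $k$.

A day that forms a stage by itself has demand $L$. In the inner stages of object $o$, the upper day has demand $f_o$ and the lower day has demand $L-f_o$. All other days have demand 0.

We use three facts about an arbitrary pattern.

**Fact 1.** *It works on at most one day of a stage.* Two such days are at most $4d+2<\Gamma-4d$ apart.

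**Fact 2.** *If it works in two consecutive stages, it has no working day between these two days.* They are at most $\Gamma+4d+2<2(\Gamma-4d)$ apart.

**Fact 3.** *If it works in every stage of a gadget, it follows one lane.* By Fact 2, a change of lane would need a gap congruent to $\Gamma+2$ modulo 4.

Each stage has total demand $L$, so Fact 1 gives $\mathrm{LP}\ge L$. Giving weight $1/3$ to the route of each label shows that $\mathrm{LP}=L$. If the graph is colorable, Proposition 6 gives $\mathrm{OPT}=L$. In any solution with $L+C$ employees, at most $C$ employees miss any given stage.

**Proposition 7.** *Suppose that the graph is not 3-edge-colorable, and take a solution with $L+C$ employees. Assign any set $X_e$ of objects to each employee $e$. Say that $e$ fails a step of the route of $X_e$ unless $e$ works on both of its days, and let $F$ be the total number of failures. Then*

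$$
F+Cn\ \ge\ |\mathcal G|\,m\,p^{(1/2-\eta)k_0-O(1)} .
$$

*Proof.* The pattern of $e$ and the route of $X_e$ both have $b$ gaps. By Fact 2, they share every step that $e$ does not fail. Counting the gaps $\Gamma+4h$ shows that $\|v(X_e)-v^*\|$ is at most the number of failures of $e$. The first sum in (9) is thus at most $F$.

Between $f_o$ and $f_o+C$ employees work on the first inner upper day of item $o$. An employee $e$ who does not fail the first step of this gadget works on that day exactly when $o\in X_e$. The second sum in (9) is thus at most $Cn+F$. ∎

### 4.3. The exponent

**Theorem 2.** *For every $\beta\in(1/2,1]$ and $\varepsilon>0$ there are a constant $\theta$ and a fixed set of rest durations with the following property. On plain $\theta$-regular instances with these durations and $\mathrm{LP}\le n^\beta$, it is NP-hard to distinguish*

$$
\mathrm{OPT}=\mathrm{LP}\qquad\text{from}\qquad \mathrm{OPT}>\mathrm{LP}+n^{\beta/2-1/4-\varepsilon}.
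$$

*Instances of the second kind exist for infinitely many $n$.*

*Proof.* Take $\mathcal G=\Omega$. Suppose that the graph is not colorable, and consider a solution with $L+C$ employees. Let $X_e$ contain the objects whose whole upper lane is followed by $e$.

In a gadget with $\ell$ steps, at most $C(\ell+1)$ employees miss a stage. By Fact 3, nobody else fails a step there. The gadget thus contributes at most $C\ell(\ell+1)$ failures.

There are $m^2p^{O(1)}$ item and padding gadgets, each with $\ell\le p^{O(1)}$. There are $p^{O(1)}$ key gadgets, each with $\ell\le mp^{O(1)}$. Hence $F\le Cm^2p^{O(1)}$. Proposition 7 and (10) give

$$
C\ge p^{(1/2-\eta)k_0-O(1)}. \tag{11}
$$

We may assume that $\varepsilon<\beta/2-1/4$. Choose $\eta:=\varepsilon$ and $k_0:=\lfloor(2\beta-1)k\rfloor-1$. Then $L\le p^{k+k_0+1}\le n^\beta$. Since $n\le p^{2k+O(1)}$, inequality (11) yields $C>n^{\beta/2-1/4-\varepsilon}$ once $k$ is a sufficiently large constant.

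Let $p$ be the least power of $B$ exceeding both $r$ and a constant depending on $k$. The reduction is then polynomial. For the last assertion, use the Petersen graph, which is not 3-edge-colorable, and let $p$ grow. ∎

Together, Theorems 1 and 2 determine the worst-case exponent over all fixed $\theta$. For regular instances with $\mathrm{LP}\le n^\beta$, it is

$$
\max\Big\{0,\ \frac{\min\{\beta,1\}}2-\frac14\Big\}.
$$

This is the exponent of the additive integrality gap and, unless $\mathrm P=\mathrm{NP}$, of the best additive error attainable in polynomial time.

## 5. The case without coprimality

In Section 4, an employee can change lane in the middle of a key gadget by missing only a few stages. This is the source of the quadratic term $C\ell(\ell+1)$. If all frequent gaps are even, parity can prevent such changes.

**Theorem 3.** *For instances with durations at most a constant $\theta$, one duty, no infeasible sequences and $S=\emptyset$, a solution with $\mathrm{LP}+O(\sqrt{n\log n})$ employees can be found in polynomial time.*

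*For every $\varepsilon>0$ there is a $\theta$ such that, on plain instances satisfying (R1), (R2) and (R4), it is NP-hard to distinguish $\mathrm{OPT}=\mathrm{LP}$ from $\mathrm{OPT}>\mathrm{LP}+n^{1/2-\varepsilon}$. Instances of the second kind exist for infinitely many $n$.*

*Proof.* The upper bound is standard. Apply derandomized rounding [16] to the at most $n$ fractional variables of a basic solution. This changes the objective and the coverage of each day by $O(\sqrt{n\log n})$. Any $\theta+1$ consecutive cyclic shifts of a pattern cover every day, so copies of them repair the deficit.

For the lower bound, use the construction of Section 4 with one group and $k_0=k$. Multiply all days and gaps by two. Then move the inner upper days of every key gadget one day later. The route of a label now has $\kappa$ gaps $2\Gamma+3$ and $\kappa$ gaps $2\Gamma-3$, and all its other gaps are even. All these routes still have the same multiset of gaps, which we prescribe. The even gaps are frequent, so (R2) holds.

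Facts 1 and 2 remain true, because

$$
8d+5<2\Gamma-8d\qquad\text{and}\qquad 2\Gamma+8d+5<2(2\Gamma-8d).
$$

Fact 3 remains true for item and padding gadgets. As before, $\mathrm{LP}=L$, and $\mathrm{OPT}=L$ for colorable graphs. Proposition 7 holds with the same proof, now counting gaps $2(\Gamma+4h)$. We also have $n\le mp^{O(1)}$.

Suppose that the graph is not colorable, and take a solution with $L+C$ employees. Call the first and last inner upper days of a key gadget its *gates*. The total demand on gates is $2\kappa L$.

All but $Cp^{O(1)}$ employees work in the first two and last two stages of every key gadget. For such an employee, each gate worked uses a different odd gap, so at most $2\kappa$ gates are worked. Call the employee *steady* if equality holds. The employees excluded above cover at most $Cp^{O(1)}$ units of gate demand. Comparing with the total demand $2\kappa L$ shows that all but $Cp^{O(1)}$ employees are steady.

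Every odd gap of a steady employee is the first or last step of a key gadget. Within the inner stages of a key gadget, this employee's working days therefore have one parity and meet only one lane. Put the key in $X_e$ exactly when this is the upper lane. Each missed stage then causes at most two failures in that gadget.

Choose the items of $X_e$ as in Theorem 2, and choose keys arbitrarily for employees who are not steady. Each of the latter has at most $n$ failures. In total, $F\le Cmp^{O(1)}$. Proposition 7 gives $C\ge p^{(1/2-\eta)k-O(1)}$, while $n\le p^{k+O(1)}$. Take $\eta<\varepsilon$ and $k$ large, and conclude as in Theorem 2. ∎

## Appendix A

We prove Proposition 1. Constants in this appendix depend only on $\theta$, and $K$ is chosen last. Flexibility is vacuous for $n<K$.

*The encoding.* A *stint* is a colored block followed by a rest. It is frequent if both its types are frequent. A state is a stint together with one of its days. Arcs lead to the next day of the same stint, or from the last day of a stint to the first day of any stint that may follow it. An arc covers the duty performed at its head, if there is one. It is ordinary if both its ends belong to frequent stints.

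A walk *begins* a stint whenever it enters the first day of that stint. We permit a signature if its first and last states agree apart from color, and each non-frequent type occurs the prescribed number of times among the stints begun. These numbers can be read from the exceptional arcs. They also bound the number of exceptional arcs by $O(1)$.

Let $c(P)$ count the occurrences of each frequent type among the stints begun by $P$, and let $c^*$ be the prescribed vector. The *balance* of such a vector is the sum of its block entries minus the sum of its rest entries. Its *duration* is $\sum_tk_tc_t+\sum_rd_rc_r$. Let $\mathcal L$ be the lattice of integer vectors with zero balance and zero duration. An admissible walk is closed when colors are ignored, so $c(P)-c^*\in\mathcal L$.

As the kernel of an integer linear map, $\mathcal L$ is a direct summand of the integer lattice. Hence some integer linear map $\psi$ into a lattice $\mathbb Z^{d'}$ restricts to an isomorphism from $\mathcal L$ onto $\mathbb Z^{d'}$. We use the counters $\psi(c(P))$, with target $\psi(c^*)$. On admissible walks they force $c(P)=c^*$.

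If $S\ne\emptyset$, one more counter, with target $s$, counts the special days worked. Each arc is replaced by three copies, which add a further *padding* of 0, 1 or 2 to this counter. This expresses the upper bound $s$ as an equation.

*Flexibility of the counts.* Take an interval of $\ell\ge K$ days, ordinary states $u,v$, and a vector $z$ as in Section 2.1. Finish the stint of $u$, and reserve the last days for the beginning of the stint of $v$. We fill the remaining $\ell-O(1)$ days with whole frequent stints of the neutral color. Their blocks and rests may be paired and ordered freely.

Their count vector $c$ must have balance zero, a given duration, and a given value of $\psi$. By (R3), an integer vector with the required balance and duration exists. Adding an element of $\mathcal L$ corrects $\psi$. Balance, duration and $\psi$ together form an injective linear map. Comparing its values at $c$ and at $(\ell/n)c^*$, and using $\ell/K\ge1$, gives

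$$
\|c-(\ell/n)c^*\|=O(\ell/K). \tag{12}
$$

Every entry of $(\ell/n)c^*$ is at least $\ell/\theta$, so $c$ is positive for large $K$. This completes the proof when $S=\emptyset$.

*Special days.* Take the pattern in (R4). Discard its stints that are not frequent, and any stint split by the end of the horizon. View each other stint as an arc, labeled by its two types, from its starting weekday to the weekday after its end. These arcs form $O(1)$ walks on seven nodes. Apart from $O(1)$ arcs, they decompose into simple cycles, of which there are $O(1)$ kinds.

Multiply the number of cycles of each kind by $(1-\rho)\ell/n$ and round down. Lay out these cycles kind by kind, in the neutral color. By (R3), $O(1)$ extra stints suffice to start each kind on the correct weekday.

The count vector used so far is $(1-\rho)(\ell/n)c^*+O(1)$. By (12), it is at most $c$ if $\rho$ is a sufficiently large constant divided by $K$. The remaining stints last $O(\ell/K)$ days, and we append them in any order. For large $K$, the number of special days worked is at most

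$$
\frac{\ell}{n}\Big(s-\frac n\theta\Big)+O(\ell/K)\ \le\ \frac{\ell s}{n}-\frac{\ell}{K}.
$$

The required value of the last counter lies between the right-hand side and $2\ell$, so padding attains it. ∎

## Appendix B

We prove Proposition 5. Digit sets of this kind were used by Łaba and Wang [13], and tensor powers of a fixed embedding into $\ell_1$ by Indyk and Szarek [11].

Bourgain's theorem [3] states the following. For every $q>2$ there is a constant $C_q$ such that, among any $B$ orthonormal functions bounded by 1 on a probability space, one can choose at least $B^{2/q}$ whose linear combinations $f$ all satisfy $\|f\|_{L^q}\le C_q\|f\|_{L^2}$. By Hölder's inequality, they also satisfy $\|f\|_{L^1}\ge c_q\|f\|_{L^2}$ for a constant $c_q>0$.

Write $\omega(x):=\exp(2\pi\mathrm ix)$. Apply the theorem to the characters of $\mathbb Z_B$, with $2/q=1-\eta/2$. For large $B$, pass to a subset $I$ whose size is a multiple of 3 between $B^{1-\eta}$ and $B^{1-\eta/2}$. For every $z\in\mathbb C^I$,

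$$
\sum_{\xi=0}^{B-1}\Big|\sum_{a\in I}z_a\,\omega(a\xi/B)\Big|\ \ge\ c_qB\|z\|_2\ \ge\ c_qB|I|^{-1/2}\|z\|_1\ \ge\ \sqrt B\,\|z\|_1 . \tag{13}
$$

By induction on the number of digits, we show that every $z\in\mathbb C^A$ satisfies

$$
\sum_{x=0}^{p-1}\Big|\sum_{a\in A}z_a\,\omega(ax/p)\Big|\ \ge\ \sqrt p\,\|z\|_1 . \tag{14}
$$

The case $p=B$ is (13). Otherwise put $p':=p/B$. Write $a=a_0+Ba'$ with $a_0\in I$, and $x=x'+p'\xi$ with $0\le x'<p'$ and $0\le\xi<B$. The inner sum in (14) becomes

$$
\sum_{a_0\in I}\omega(a_0\xi/B)\,\omega(a_0x'/p)\sum_{a'}z_{a_0+Ba'}\,\omega(a'x'/p').
$$

Apply (13) to the sum over $\xi$, noting that $|\omega(a_0x'/p)|=1$. Then apply the induction hypothesis to the sum over $x'$, for each $a_0$. This proves (14).

Now apply (14) in each of the first $k_0$ coordinates in turn. The other coordinates contribute a factor $p^{k-k_0}$, so

$$
\sum_{x\in\Omega}\Big|\sum_{a\in\Lambda}z_a\,\omega(\langle a,x\rangle/p)\Big|\ \ge\ p^{k-k_0/2}\|z\|_1 .
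$$

Grouping the inner sum by the value of $\langle a,x\rangle$ and using the triangle inequality gives (8). ∎
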